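# On the Complexity of the Dual Limit of the Modified Barrier Function Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

*The dual sequence of the Modified Barrier Function Method (MBFM) converges to an optimal multiplier even if there are many. We ask which one it selects. We consider linear programs with a nonempty bounded solution set, unit starting multipliers and exact minimization steps. For the penalty parameters $k^\nu=(\nu+1)^p$, with any fixed integer $p\ge0$, we show that locating the limit to an accuracy given in binary is EXPTIME-complete. Hence no polynomial time algorithm can do it, and this conclusion needs no unproved hypothesis. For $k^\nu=2^\nu$ the same problem is solvable in polynomial time.*

## 1. Foundations

We study the pair of linear programs

$$
\text{(LP)}\quad \min\{c^Tx: Ax\ge b\},\qquad\qquad \text{(D)}\quad \max\{b^T\lambda: A^T\lambda=c,\ \lambda\ge0\}.
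$$

The matrix $A$ has the rows $a_1^T,\dots,a_m^T$, and the data are rational with encoding length $L$.

**Assumption A:** (LP) has a nonempty bounded set of optimal solutions.

The MBFM of Polyak [12] is run with integer parameters $k^\nu\ge1$ from $\lambda^0=\mathbf 1=(1,\dots,1)^T$. Iteration $\nu$ finds the minimizer $x^\nu$ of $c^Tx-\frac1{k^\nu}\sum_r\lambda_r^\nu\log(1+k^\nu(a_r^Tx-b_r))$, which exists and is unique by Assumption A. It then sets

$$
s_r^\nu:=k^\nu(a_r^Tx^\nu-b_r),\qquad y_r^\nu:=1+s_r^\nu>0,\qquad \lambda_r^{\nu+1}:=\lambda_r^\nu/y_r^\nu. \tag{1}
$$

Stationarity and $\lambda_r^\nu-\lambda_r^{\nu+1}=\lambda_r^{\nu+1}s_r^\nu$ give

$$
A^T\lambda^\nu=c,\qquad \sum_r\lambda_r^{\nu+1}s_r^\nu a_r=0\qquad(\nu\ge1). \tag{2}
$$

For a set $B$ of rows let $\mathcal D_B(\hat\lambda,\lambda):=\sum_{r\in B}[\hat\lambda_r\log(\hat\lambda_r/\lambda_r)-\hat\lambda_r+\lambda_r]$. We omit $B$ if it contains all rows. From $\log t\le t-1$ we get, for every $\hat\lambda\ge0$,

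$$
\mathcal D_B(\hat\lambda,\lambda^{\nu+1})-\mathcal D_B(\hat\lambda,\lambda^\nu)\le\sum_{r\in B}(\hat\lambda_r-\lambda_r^{\nu+1})s_r^\nu, \tag{3}
$$

$$
\mathcal D_B(\hat\lambda,\lambda)\ge\sum_{r\in B}\big(\hat\lambda_r^{1/2}-\lambda_r^{1/2}\big)^2. \tag{4}
$$

Krumke [11] proved that $(b^T\lambda^\nu)_{\nu\ge1}$ is nondecreasing and that $(\lambda^\nu)_\nu$ converges to an optimal solution $\lambda^*$ of (D); see also [9, 10]. He showed that the values converge at least linearly for constant $k^\nu$ and superlinearly for $k^\nu\to\infty$. These results do not say which solution $\lambda^*$ is.

Several related limits have simple descriptions. For constant $k^\nu$, Powell [13] identified the *primal* limit of the MBFM as a Chebyshev center of the optimal set. The dual central path of the classical barrier method ends in the analytic center of the dual optimal set [1]. The exponential multiplier method selects the dual solution minimizing $\mathcal D(\cdot,\lambda^0)$ (cf. [8]). To see whether $\lambda^*$ has a comparable description, we fix $(k^\nu)_\nu$ and consider the following problem.

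**LIMIT:** Given (LP) satisfying Assumption A and a rational $\gamma>0$ in binary, with the promise that $|\lambda_1^*-\lambda_2^*|\ge\gamma$, decide whether $\lambda_1^*>\lambda_2^*$.

Theorem 1 gives upper bounds for this problem, and Theorem 2 shows that it is EXPTIME-complete for $k^\nu=(\nu+1)^p$. The closest result we know is due to Fearnley and Savani [5], following [2, 3]: finding the solution returned by the simplex method with Dantzig's rule is PSPACE-complete. Like them, we drive a computation by a clock. We also use the classical ideas of evaluating a circuit by a linear program (cf. [4]) and of storing a tape in the digits of a real number (cf. [14]). The new ingredient is a way to make the update (1) do arithmetic with exponentially many correct digits.

## 2. Approximation of the Dual Limit

We write poly for a suitable polynomial.

Lemma 1. *For all $I\ge1$ we have $\|\lambda^I-\lambda^*\|^2\le2^{\mathrm{poly}(L)}/(k^0+\dots+k^{I-1})$.*

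Proof. If $\hat\lambda$ is optimal and $B$ contains all rows, the right side of (3) equals $-k^\nu b^T(\hat\lambda-\lambda^{\nu+1})\le0$. Take an optimal vertex for $\hat\lambda$. Then (4) gives $\|\lambda^\nu\|\le2^{\mathrm{poly}(L)}$. Summation and monotonicity give $b^T(\lambda^*-\lambda^I)\le2^{\mathrm{poly}(L)}/\sum_{\nu<I}k^\nu$.

Write $\lambda^I$ as a convex combination of vertices plus a nonnegative combination of extreme rays of the feasible set of (D), all of polynomial encoding length. The nonoptimal vertices and the rays that decrease the objective have a total coefficient $\Delta\le2^{\mathrm{poly}(L)}/\sum_{\nu<I}k^\nu$. We may assume $\Delta\le1/2$, since otherwise the claim is trivial.

Delete these terms and divide the rest by the remaining sum of vertex coefficients. This yields an optimal $\hat\lambda\le\lambda^I/(1-\Delta)$ with $\mathbf 1^T(\lambda^I-\hat\lambda)\le2^{\mathrm{poly}(L)}\Delta$. Hence $\mathcal D(\hat\lambda,\lambda^\nu)\le\mathcal D(\hat\lambda,\lambda^I)\le2^{\mathrm{poly}(L)}\Delta$ for $\nu\ge I$, and (4) finishes the proof. ∎

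Lemma 2. *Given* (LP), *the list $k^0,\dots,k^{I-1}$ and $\gamma>0$, one can compute $\lambda^I$ to accuracy $\gamma$ in time polynomial in the length of this input.*

Proof. Since $\lambda^1>0$ is dual feasible, there is a dual feasible $\bar\lambda>0$ of polynomial encoding length. The identity $\bar\lambda^Ty^\nu=\mathbf 1^T\lambda^\nu+(\bar\lambda-\lambda^{\nu+1})^T(\mathbf 1-k^\nu b)$ shows that $y_r^\nu\le k^\nu2^{\mathrm{poly}(L)}$. So $\lambda^0,\dots,\lambda^I\in[2^{1-R},2^{R-1}]^m$ with $R$ polynomial in the input length.

One iteration defines a smooth map $\log\lambda\mapsto\log\lambda'$ on $\mathbb R^m$. Let $Y=\mathrm{diag}(y)$ and $\Lambda=\mathrm{diag}(\lambda)$. Differentiating (1) and $A^T\lambda'=c$ gives

$$
d\log\lambda'=d\log\lambda-kY^{-1}A\,dx,\qquad (Y^{-1}A)^T\Lambda\, d\log\lambda'=0.
$$

So the derivative is an orthogonal projection for the inner product given by $\Lambda$. On the box $[2^{-R},2^R]^m$ its Euclidean norm is at most $2^R$. It therefore suffices to carry out each iteration with polynomially many correct bits.

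The vector $\lambda'$ maximizes $\sum_r[\lambda_r\log\lambda_r'-(1-kb_r)\lambda_r']$ subject to $A^T\lambda'=c$, and it lies in the box. There the objective has Lipschitz constant at most $2^{\mathrm{poly}}$ and modulus of strong concavity at least $2^{-3R}$. The ellipsoid method [6] thus finds the required bits in polynomial time. ∎

Choosing $I$ by Lemma 1 and applying Lemma 2, we obtain:

Theorem 1. *Under Assumption A, $\lambda^*$ can be computed to accuracy $\gamma\in(0,1)$ in time $\mathrm{poly}(L+\log\frac1\gamma)$ if $k^\nu=2^\nu$. It can be computed in time $2^{\mathrm{poly}(L+\log\frac1\gamma)}$ if $k^\nu=(\nu+1)^p$ with a fixed integer $p\ge0$.*

## 3. Computing by Balancing Weights

From now on $k^\nu=(\nu+1)^p$. We fix a language in EXPTIME and consider a word of sufficiently large length $\ell$. Let $\chi=1$ if the word belongs to the language, and $\chi=-1$ otherwise. All constants depend only on $p$ and the language.

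A *program* acts on real registers $X_1,\dots,X_d$, which are initially zero. It is a sequence of instructions, each involving distinct registers, of the forms

$$
X_j\leftarrow X_a+X_b,\qquad X_j\leftarrow X_a-X_b,\qquad X_j\leftarrow f(X_a),\quad\text{where } f(t):=\log_3(2+3^t).
$$

Each instruction is 2-Lipschitz in the maximum norm.

Lemma 3. *There are a constant $d$, a power of two $N\in[2^\ell,2^{\mathrm{poly}(\ell)}]$ and a program of length $O(N^2)$ in which all values are $O(N^3)$. Only its last instruction writes to $X_d$, and it writes $\chi+o(1)$. The number $N$, the length and the $i$-th instruction are computable in time $\mathrm{poly}(\ell)$.*

Proof. Take a one-tape Turing machine for the language, and let $N$ exceed a large multiple of its time bound. First consider a device with a fixed number of bit registers, the operation NOR, and a queue of $N$ bits. A *shift* removes the oldest bit of the queue and appends a new one.

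Store the configuration, padded with blanks, as a cyclic word with a fixed number of bits per tape square. A few consecutive squares are kept in registers and the rest in the queue. Loading takes $N$ shifts. One machine step is one rotation, in which each square is replaced by a fixed function of itself and its two old neighbors. A flag records acceptance. This takes $O(N^2)$ operations, arranged in loops of known lengths.

We now simulate this device. With spare registers we can form the constant $1=f(0)$, fixed integer combinations, and $\sigma(t,v):=f(t+v)-f(t)$. With $O(N)$ instructions we compute

$$
\zeta:=\sigma(\lceil3\log_3N\rceil-N,\,1)=\Theta(N^33^{-N}),\qquad E:=3^N\zeta=\Theta(N^3).
$$

Let $0\le v\le E$. Up to an error $O(3^{-E})$, we have $\sigma(t,v)=v$ for $t\ge2E$ and $\sigma(t,v)=0$ for $t\le-2E$. Ignore this error for the moment.

Represent bits by $0$ and $E$. The NOR of $a$ and $b$ is $\sigma(2E-4a-4b,E)$. Represent the queue by $W=\zeta\sum_{i<N}\beta_i3^i$, where $\beta_{N-1}\in\{0,1\}$ is the oldest bit. Then $3W-\beta_{N-1}E\in[0,E/2)$. So a shift that removes $a$ and appends $b$ is

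$$
a\leftarrow\sigma(24W-6E,E),\qquad W\leftarrow3W-a+\sigma(4b-2E,\zeta).
$$

If $b$ is the final flag, we output $\sigma(4b-2E,2)-1$. The ignored errors add up to $2^{O(N^2)}3^{-E}=o(1)$. ∎

Next we define a matrix $G$ of constant size, whose rows are partitioned into *cells*. A cell is a list of monomials in symbols $Z_1,\dots,Z_d$, one monomial per row. We take all cells $(Z_aZ_b,Z_j)$ and $(Z_j,Z_a,1)$ with distinct indices, and the *output cell* $(Z_d,1)$.

For $j\le d$, let $G_{rj}=1$ if $Z_j$ occurs in row $r$, let $G_{rj}=-1$ if it occurs in another row of the same cell, and let $G_{rj}=0$ otherwise. Each cell also gets *private* columns, which vanish outside it. These are $(1,-1)^T$ for a cell with two rows, and $(1,-1,0)^T$ and $(1,1,-1)^T$ for a cell with three rows.

Let the rows carry positive weights $\mu_r$. The *imbalance* of a cell $g$ in a column $j$ that meets it is

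$$
\log\sum_{r\in g,\ G_{rj}=1}\mu_r-\log\sum_{r\in g,\ G_{rj}=-1}\mu_r .
$$

Suppose this imbalance is $\theta_0$. A *balancing step $(g,j)$ with error $\eta$* is a change of the weights with two properties:

- Up to an error $\eta$, each $\log\mu_r$ increases by $\pi(G_{rj})$ plus a number depending only on the cell of $r$. Here $\pi(0)=0$ and $\pi(\pm1)=O(1+|\theta_0|)$.
- Afterwards the imbalance of $g$ in column $j$ has absolute value at most $\eta$.

Lemma 4. *There is a sequence of $O(N^2)$ steps, the $i$-th computable in time $\mathrm{poly}(\ell)$, with the following properties. Suppose the weight ratios within cells are initially bounded. As long as the preceding steps have had error at most $2^{-N^3}$, each step starts with imbalance $O(N^3)$. Exactly two steps use a column meeting the output cell, and they start with imbalance $O(1)$. If all steps have this accuracy, the final weight ratio in the output cell is $3^{\chi+o(1)}$.*

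Proof. First suppose there are no errors. We begin by balancing each cell in its private columns, in the order listed. These are constantly many steps with bounded imbalances. They make the weights of each cell proportional to $(1,1)$ or $(1,1,2)$.

Now set all $Z_j=1$, and let every later step in column $j$ multiply $Z_j$ by $e^{\pi(1)-\pi(-1)}$. The weights in the three kinds of cells then stay proportional to $(Z_aZ_b,Z_j)$, $(Z_j,Z_a,2)$ and $(Z_d,1)$. Balancing the cell $(Z_aZ_b,Z_j)$, $(Z_jZ_b,Z_a)$ or $(Z_j,Z_a,1)$ in column $j$ therefore sets $Z_j$ to $Z_aZ_b$, $Z_a/Z_b$ or $Z_a+2$, respectively.

With $X_j=\log_3Z_j$ these are our three instructions. The initial imbalance is $\log3$ times the difference between the old and the new value of $X_j$. So we can follow the program of Lemma 3.

With errors $\eta$, the proportionalities hold up to $O(N^2\eta)$ in the logarithms. Each instruction is then executed with error $O(N^2\eta)$, and the registers change by $2^{O(N^2)}\eta=o(1)$. ∎

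## 4. Construction of the Linear Program

Let $K:=N^6$ and $\rho:=3/2$, and let $1/h$ be 100 times the number of columns of $G$. We introduce a variable $z$, a variable $\xi_j$ for each column, and the following *machine rows*:

$$
\begin{array}{ll}
z\ge0 & \text{(the ballast)},\\
z+\alpha_j\pm\xi_j\ge0 & \text{(the two rows of the clamp } j),\\
z+\alpha_g+h(G\xi)_r\ge0 & \text{(row } r \text{ of the cell } g).
\end{array}
$$

The output cell supplies rows 1 and 2 of (LP). Cells and clamps are called *groups*. For each group $g$, the symbol $\alpha_g$ stands for $u_g/2-v_g/3$, where $u_g$ and $v_g$ are further variables called *controls*.

In each iteration $\nu\ge1$ a group is told to *sink*, *rest* or *rise*. The corresponding *commands*, that is, the target values of $k^\nu(u_g,v_g)$, are $(1,0)$, $(0,0)$ and $(0,1)$. The *nominal value* of $1+k^\nu\alpha_g$ is then $\rho$, $1$ or $1/\rho$. The *depth* of a group is the number of its past sinks minus the number of its past rises.

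The multipliers of a group will be roughly proportional to $\rho^{-\text{depth}}$. A clamp that lies far above the cells holds $\xi_j$ at zero. Moving it repeatedly past the highest cell will balance that cell. Starting with iteration 1, we use the following schedule, in which all groups not mentioned rest.

- **Start.** All cells sink for $3K$ iterations. All clamps sink during the last $K$ of them.
- **Step $(g,j)$,** for each step of Lemma 4 in turn. The cell $g$ rises from depth $3K$ to $2K$, and then all groups rest for $K$ iterations. Next the clamp $j$ makes $K$ *sweeps*, each from depth $K$ to $3K$ and back. Finally $g$ sinks back to $3K$.
- **Finish.** The two clamps whose columns meet the output cell rise to depth $K_1:=4\log_2K$. Then the output cell rises to depth $2K_1$. From then on all groups rest.

Let $T$ be the time at which the final rest has lasted $K$ iterations. Then $K^2\le T\le K^3$. Put $\tau:=T^{-2}$, $S_\nu:=k^0+\dots+k^\nu$ and $S:=S_T$.

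We now add rows that generate this schedule. From the integer $x_1=\max(0,S-S_\nu)$ one can compute $\min(\nu,T)$ in time $\mathrm{poly}(\ell)$. Hence one can also compute, for each control, its command $\beta\in\{0,1\}$ and a binary fraction $\tilde\beta\ge0$ with $|\tilde\beta-\beta/k^\nu|\le\beta\tau/(2S)$.

This computation can be written as a polynomially long sequence of *gates* $x_i=\max(0,F_i(x_1,\dots,x_{i-1}))$, $i=2,\dots,D$, with affine $F_i$. Indeed, the top binary digit of an integer $0\le t<2^{i+1}$ is $\max(0,t-2^i+1)-\max(0,t-2^i)$, and NOR is $\max(0,1-a-b)$. Each control is one of these gates. It has $F_i=\tilde\beta+\beta-1$ and is not an input of any gate.

Choose an integer $\Gamma=2^{\mathrm{poly}(\ell)}$ such that errors of size $\eta$ in $x_1$ and in the gates change each $F_i$ by at most $\Gamma\eta$. Put $\varepsilon:=\tau/(\Gamma S^4)$, $M:=1/\varepsilon$ and $F_1:=S-x_0/\varepsilon^2$, where $x_0$ is a new variable, the *clock*. The remaining rows of (LP) are

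$$
x_0\ge\varepsilon,\quad x_0\ge-\varepsilon;\qquad Mx_i\ge0,\quad M(x_i-F_i)\ge0\quad(i=1,\dots,D).
$$

Let $H$ be the largest absolute value of an entry of $A$ or $b$. Put $\delta:=\varepsilon^3/(20H)$, $w_i:=2\delta^i$ and $w:=w_{D+1}$. The objective is $\sum_{i=0}^Dw_ix_i+wz$. The whole construction takes time $\mathrm{poly}(\ell)$.

Lemma 5. (a) *This program has a unique optimal solution.*

(b) *For $\nu\ge1$ and each control $u$, the value $k^\nu u^\nu$ is within $\tau$ of its command. If the command is $0$, then $|k^\nu Mu^\nu|\le1$, and iteration $\nu$ at least halves the multiplier of the second row of $u$.*

(c) *On the machine rows, $\lambda_r^1/w$ is bounded below by a positive constant.*

Proof. Let $\lambda$ be dual feasible. Let $\Sigma_0$ be the sum of the two clock multipliers, let $\Sigma_i$ be $M$ times the sum of the two multipliers of gate $i$, and let $\Sigma_{D+1}$ be the sum over the machine rows. The equations $A^T\lambda=c$ give $\Sigma_{D+1}=w$ and $|\Sigma_i-w_i|\le H\sum_{l>i}\Sigma_l$. Downward induction yields

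$$
|\Sigma_i-w_i|\le4H\delta w_i\le\varepsilon^3w_i. \tag{5}
$$

(a) Put $x_0=\varepsilon$, $x_i=\max(0,F_i)$, $z=0$ and $\xi=0$. Then $x_1=0$, all controls vanish, and all machine rows are active. Choose positive machine multipliers satisfying the dual equations for $z$ and $\xi$, which the clamps make possible. For $i=D,\dots,0$, solve the dual equation for $x_i$ using one active row of $x_i$. The induction behind (5) shows that its multiplier is positive. We obtain a complementary dual solution whose support has full column rank, and this proves (a).

(b) For $\nu\ge1$ the ratio $\Sigma_i^\nu/\Sigma_i^{\nu+1}\le2$ is a weighted mean of the two values $y_r^\nu$ of gate $i$. So the smaller one lies in $(0,2]$, which means

$$
k^\nu M\,|x_i^\nu-\max(0,F_i(x^\nu))|\le1. \tag{6}
$$

Let $e^{2\vartheta^\nu}$ be the ratio of the first clock multiplier to the second, so $\vartheta^0=0$. For $\nu\ge0$, (1) gives

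$$
\frac{\Sigma_0^\nu}{\Sigma_0^{\nu+1}}=1+k^\nu(x_0^\nu-\varepsilon\tanh\vartheta^{\nu+1}),\qquad \vartheta^{\nu+1}-\vartheta^\nu=\operatorname{artanh}\frac{k^\nu\varepsilon}{1+k^\nu x_0^\nu}>0 .
$$

By (5) and $\Sigma_0^0=w_0$, we get $x_0^\nu=\varepsilon\tanh\vartheta^{\nu+1}+O(\varepsilon^3)$. It follows that $x_0^\nu/\varepsilon^2=S_\nu+O(S^2\varepsilon)$ for $\nu\le T$. Since $\vartheta^\nu$ increases, $x_0^\nu/\varepsilon^2\ge S-O(S^2\varepsilon)$ for $\nu>T$.

By (6), $x_1^\nu=\max(0,S-S_\nu)+O(S^2\varepsilon)$ for all $\nu\ge1$. Hence each control has $F_i(x^\nu)=\tilde\beta+\beta-1+O(\tau/S^2)$. If $\beta=1$, then $k^\nu\le S$ and (6) gives the claim. If $\beta=0$, then $F_i(x^\nu)\le-1/2$. So (6) gives $|k^\nu Mu^\nu|\le1$, and the second row has $y_r^\nu\ge M/2\ge2$.

(c) For $\nu=0$ the ratio $\Sigma_i^0/\Sigma_i^1$ is at most $4M/w_i$, so $|x_i^0-\max(0,F_i(x^0))|\le4/w_i$. Induction gives $|x_i^0|\le5/w_i$, and hence $w|\alpha_g^0|\le1$. If $m_0$ is the number of machine rows, summation over them gives

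$$
m_0=\sum_r\lambda_r^1y_r^0=w(1+z^0)+\sum_g\alpha_g^0\sum_{r\in g}\lambda_r^1 .
$$

Thus $w(1+z^0)\le m_0+1$. Both rows of a clamp have $y_r^0>0$, so $w|\xi_j^0|\le m_0+2$. Therefore $w/\lambda_r^1=wy_r^0\le2m_0+4$. ∎

## 5. Complexity of the Dual Limit

We consider an iteration $\nu\ge1$. The machine rows are homogeneous, so we absorb the factor $k^\nu$ into $z$, $\xi_j$ and $\alpha_g$. The *weights* of the machine rows are $\mu_r:=\lambda_r^\nu/w$, and they sum to one. A prime denotes time $\nu+1$.

For a given column $j$, let $C_\pm$ be the weights of the two clamp rows. Let $P_\pm$ be the total weight of all cell rows with $G_{rj}=\pm1$. Put $C:=C_++C_-$ and $P:=P_++P_-$. The components of (2) for $z$ and $\xi_j$ give

$$
C_--C_+=h(P_+-P_-),\qquad z=-\sum_g\alpha_g\sum_{r\in g}\mu_r',\qquad \xi_jC'=h\sum_rG_{rj}\mu_r'(z+\alpha_j-s_r). \tag{7}
$$

By Lemma 5(b), all $\alpha_g$ lie in $[-\frac13-\tau,\frac12+\tau]$, and hence so does $-z$. Since the clamp rows have $y_r>0$, we get $|\xi_j|<2$. So $|h(G\xi)_r|\le\frac1{50}$, and all cell rows have $y_r\in[\frac18,2]$.

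Both rows of a clamp have $y_r<4$, and one of them has $y_r\ge\frac18$. With (7) this gives $P'\le8P$ and $C/4\le C'\le16C+P'$. Consequently

$$
\xi_j=O(P/C),\qquad z=O(\text{total weight of all groups}). \tag{8}
$$

For a row in a group of depth $l$, define the *drift* $\omega_r:=\log(\mu_r\rho^l)$. Whenever $y_r\ge\frac18$, we have

$$
\omega_r'-\omega_r=O\Big(\tau+|z|+\sum_{j:\ \xi_j\text{ occurs in row }r}|\xi_j|\Big). \tag{9}
$$

We call a quantity *negligible* if it is $O(e^{-cK})$ for a constant $c>0$, and we write $\doteq$ for equality up to a negligible term. Multiplication by $2^{\mathrm{poly}(\ell)}$, in particular by $T$, $M$ or $1/w$, preserves negligibility.

Lemma 6. *All drifts are $O(1)$ throughout the start phase.*

Proof. They are $O(1)$ at time 1 by Lemma 5(c). No group rises, so $z\le\tau$ by (7). Hence each cell row has $y_r\ge1.4(1+z)$. Comparison with the ballast, whose weight is at most one, shows that the cell weights are $O(1.4^{-\nu})$.

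The two values $y_r$ of a clamp have product at most $(1+z+\alpha_j)^2$. So $\sqrt{C_+C_-}=\Omega(\rho^{-l})$, where the depth satisfies $l\le\nu/3$. By (8), $\xi_j=O(1.2^{-\nu})$.

For $\nu\le2K$, (7) gives $|z|\le\tau+O(1.4^{-\nu})$. So the ballast has weight $\Theta(1)$ up to time $2K+1$. The same holds for the clamp rows, because $C_\pm\le1$ and $C_+C_-=\Omega(1)$.

In the last $K$ iterations the clamp rows also have $y_r\ge1.4(1+z)$, so that $z=O(1.4^{2K-\nu})$. It remains to sum (9), over the whole phase for the cells and over its last $K$ iterations for the clamps. ∎

The next lemma is the core of the construction.

Lemma 7. *Suppose the part of the schedule for the step $(g,j)$ begins with all $|\omega_r|\le K/20$ and with imbalance $\theta_0=O(N^3)$. Then it performs a balancing step $(g,j)$ with negligible error. The drifts of the rows containing $\xi_j$ change by $O(1+|\theta_0|)$, and all others by $O(K^2\tau)$.*

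Proof. We argue for as long as all $|\omega_r|\le K/10$. The drift bound below holds for partial sums as well, so by induction this condition never fails. Since $\log\rho>0.4$, a difference in depth of at least $K$ implies a negligible ratio of weights.

By (8), $z\doteq0$ and $\xi_i\doteq0$ for $i\ne j$. Outside the sweeps also $\xi_j\doteq0$. In such an iteration all rows of a group have the same $y_r$, up to negligible terms.

During the sweeps every cell has been resting for at least $K$ iterations. Let $u=x_i$ be one of its controls. At times $\nu$ and $\nu+1$ the weight of the cell is negligible, and by Lemma 5(b) so is the multiplier of the second row of $u$. By the dual equation for $u$, the multiplier of its first row equals $w_i/M$ at both times, up to a negligible relative error. The ratio of these two values is $1+k^\nu Mu^\nu$, so $k^\nu u^\nu\doteq0$.

Thus every cell row has $s_r\doteq hG_{rj}\xi_j$ during the sweeps. Writing $\alpha$ for $\alpha_j$, we obtain from (7)

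$$
\xi_j\doteq\alpha t,\qquad t:=\frac{C_-'-C_+'}{C'+h^2P'}\in(-1,1). \tag{10}
$$

In particular the clamp rows have $y_r\ge\frac14$.

Put $\theta:=\log(P_+/P_-)$ and $\kappa:=\log(C_-/C_+)$. By (7) they have the same sign, and $t$ has the sign of $\theta'$ and $\kappa'$. Define

$$
V:=|\theta|/h+|\kappa|=|\theta/h+\kappa|,\qquad \psi(v):=\log\frac{1+v}{1-v}.
$$

From (1) and (10) we get

$$
\theta\doteq\theta'+\psi(h\alpha t),\qquad \kappa\doteq\kappa'-\psi\Big(\frac{\alpha t}{1+\alpha}\Big). \tag{11}
$$

Let $\Delta(t):=\psi(h\alpha t)/h-\psi(\alpha t/(1+\alpha))$, an odd function of $t$. On $[0,1)$ the function $\psi$ is convex, with $\psi(v)\ge2v$ and $\psi(\frac13)=\log2$. For $t\ge0$ it follows that

$$
\begin{array}{ll}
\Delta(t)=\psi(ht/2)/h-\psi(t/3)\ge(1-\log2)\,t&\text{if }\alpha=\frac12,\\[2pt]
\Delta(t)=\psi(t/2)-\psi(ht/3)/h\ge(1-\log2)\,t&\text{if }\alpha=-\frac13 .
\end{array}
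$$

The actual $\alpha$ is within $\tau$ of one of these values, which changes $\Delta(t)$ by $O(\tau t)$. So whether the clamp sinks or rises,

$$
V'\le V-|t|/4+\text{negligible}. \tag{12}
$$

At the beginning of a sweep $P/C$ is negligible, so $\kappa\doteq0$ by (7) and $V\doteq|\theta|/h$. At its middle $C/P$ is negligible, so $\theta\doteq0$. By (11), one iteration changes $\theta/h$ by at most $2|t|$ plus a negligible term. Hence $\sum|t|$ over the sweep is at least half the initial $V$, up to a negligible term. By (12), the sweep reduces $V$ to at most $\frac78V$ plus a negligible term.

All other cells lie deeper than $g$ by $K$, so $\theta$ differs negligibly from the imbalance of $g$. In particular $V\doteq|\theta_0|/h$ before the first sweep. After $K$ sweeps, $V$ and the imbalance are therefore negligible.

Finally, summing (12) over all sweeps gives $\sum|\xi_j|=O(1+|\theta_0|)$. So we have a balancing step with $\pi(\pm1)=-\sum\log(1\pm h\xi_j)$, and (9) gives the drift bounds. ∎

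Lemma 8. *We have $\lambda_1^*/\lambda_2^*=3^{\chi+o(1)}$ and $\lambda_1^*,\lambda_2^*=\Omega(wK^{-5})$.*

Proof. We apply Lemmas 4, 6 and 7 inductively. The $O(N^2)$ steps cause a total drift $O(N^5)=o(K)$, so Lemma 7 applies to each of them. Their errors are below $2^{-N^3}$. Before the finish we therefore have $\mu_1/\mu_2=3^{\chi+o(1)}$.

The two output rows and the four rows of the corresponding clamps contain the active $\xi_j$ only in two steps, both with bounded imbalance. So these six rows have drift $O(1)$.

Note that $K^2\le\rho^{K_1}$ and $\rho^{2K_1}\le K^5$. Up to time $T$ the finish takes at most $5K$ iterations. As long as no drift has changed by more than one during the finish, (8) gives $z=O(K^{-2})$ and $\xi_j=O(K^{-2})$ for all $j$. By (9) the drifts then change only by $O(1/K)$. Hence the two assertions hold with $\lambda^T$ in place of $\lambda^*$.

It remains to control the iterations $\nu\ge T$. Let $B$ consist of the machine rows and the first rows of all controls. Let $e_u^\nu$ be the multiplier of the second row of the control $u$. By Lemma 5(b), $e_u^\nu\le2^{-K-(\nu-T)}$.

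Define $\hat\lambda$ on $B$ by taking $\lambda^T$ and adding $e_u^T$ to the multiplier of the first row of each control $u$. Then $\mathcal D_B(\hat\lambda,\lambda^T)$ is negligible. The rows in $B$ are homogeneous and involve only $z$, $\xi$ and the controls, and $\hat\lambda$ satisfies the dual equations for these variables. So the right side of (3) equals

$$
\sum_ue_u^{\nu+1}k^\nu Mu^\nu\le\sum_ue_u^{\nu+1}.
$$

The sum of these bounds over all $\nu\ge T$ is negligible. By (4), $\lambda_r^*\doteq\lambda_r^T$ for $r=1,2$. ∎

Theorem 2. *Fix an integer $p\ge0$, and run the MBFM with exact minimization, $\lambda^0=\mathbf 1$ and $k^\nu=(\nu+1)^p$. Then* LIMIT *is EXPTIME-complete: it is solvable in exponential time, and every language in EXPTIME reduces to it in polynomial time. This holds even for programs with a unique primal solution. In particular, no polynomial time algorithm solves* LIMIT.

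Proof. The upper bound is Theorem 1. For the reduction, take the program of Section 4 and $\gamma:=wK^{-6}$. By Lemmas 5(a) and 8 this is an instance of LIMIT with a unique primal solution, and $\lambda_1^*>\lambda_2^*$ if and only if $\chi=1$. The finitely many short words are treated by a table. The last assertion follows because P $\ne$ EXPTIME by the time hierarchy theorem [7]. ∎

Dividing $(A,b,c)$ by $k$ extends the theorem to $k^\nu=k(\nu+1)^p$ for any fixed rational $k>0$, and so to every constant rational parameter. For all these sequences, $\lambda^*$ cannot in general be described by an auxiliary problem that can be set up and solved to accuracy $\gamma$ in polynomial time. Superlinear convergence does not remove the difficulty. It holds for both $k^\nu=\nu+1$ and $k^\nu=2^\nu$, yet LIMIT is EXPTIME-complete for the first sequence and solvable in polynomial time for the second.

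## 6. References

1 I. Adler, R. D. C. Monteiro: Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Mathematical Programming 50 (1991), 29–51

2 I. Adler, C. Papadimitriou, A. Rubinstein: On simplex pivoting rules and complexity theory, Proceedings of IPCO 2014, 13–24

3 Y. Disser, M. Skutella: The simplex algorithm is NP-mighty, Proceedings of SODA 2015, 858–872

4 D. Dobkin, R. J. Lipton, S. Reiss: Linear programming is log-space hard for P, Information Processing Letters 8 (1979), 96–97

5 J. Fearnley, R. Savani: The complexity of the simplex method, Proceedings of STOC 2015, 201–208; arXiv:1404.0605

6 M. Grötschel, L. Lovász, A. Schrijver: Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988

7 J. Hartmanis, R. E. Stearns: On the computational complexity of algorithms, Transactions of the American Mathematical Society 117 (1965), 285–306

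8 A. N. Iusem, B. F. Svaiter, J. X. da Cruz Neto: Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds, SIAM Journal on Control and Optimization 37 (1999), 566–588

9 A. N. Iusem, B. F. Svaiter, M. Teboulle: Entropy-like proximal methods in convex programming, Mathematics of Operations Research 19 (1994), 790–814

10 D. L. Jensen, R. A. Polyak: The convergence of a modified barrier method for convex programming, IBM Journal of Research and Development 38 (1994), 307–321

11 S. O. Krumke: On the Convergence of a Modified Barrier Function Method for Convex Quadratic and Linear Programming; see also: Eine modifizierte Barrieremethode für konvexe quadratische Optimierungsprobleme, Diploma thesis, Universität Würzburg, 1994

12 R. Polyak: Modified barrier functions (theory and methods), Mathematical Programming 54 (1992), 177–222

13 M. J. D. Powell: Some convergence properties of the modified log barrier method for linear programming, SIAM Journal on Optimization 5 (1995), 695–739

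14 H. T. Siegelmann, E. D. Sontag: On the computational power of neural nets, Journal of Computer and System Sciences 50 (1995), 132–150
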